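# Conditional Factuality Control: A Short Coverage Proof via Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering the sampled answers of a language model is useful only if a correct answer is likely to survive. Conditional Factuality Control (CFC), due to Ye, Pan and Li, guarantees this under every nonnegative reweighting of prompts from a linear class. Existing proofs of such guarantees derive first-order conditions for a fitted quantile regression, and then need the fit to be symmetric in the data. We give a proof that uses the *optimal value* of the regression. By Jensen's inequality, lowering the test score cannot reduce this value on average, and keeping the old fit turns that fact into coverage. The proof uses no optimality condition, inspects no calibration residual, and allows arbitrary tie-breaking. We also show that the accompanying PAC certificate is false as stated, prove a corrected version, and shorten the proof of asymptotic efficiency.

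## 1. Introduction

A large language model (LLM) can be made more reliable by sampling several answers and keeping those that a verifier rates well. Conformal prediction [1] calibrates the cutoff, but one cutoff shared by all prompts controls only the average error. Ye, Pan and Li [2] let the cutoff depend on prompt features, using the augmented quantile regression of Gibbs, Cherian and Candès [3]. Their main theorem [2, Theorem 4.1] gives coverage at least $1-\alpha$ under every nonnegative weight in the span of those features.

The known proofs study the *minimizer* of the regression. They differentiate a nonsmooth objective, account for the points that the fit interpolates, and obtain an inequality for in-sample coverage. To transfer that inequality to the test point, they need the selected minimizer to be invariant under reordering of the data. This is assumed explicitly in [3] and implicitly in [2].

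*Motivation.* A quantile regression can have many minimizers, but it has only one minimum value. That value is automatically symmetric in the data and convex in the scores. It is also unchanged when the scores are shifted by a function in the class. These three properties suffice.

Our contributions are:

- We prove the **conditional coverage** theorem at full strength from two comparisons of optimal values. The proof (Appendix A.1) is self-contained and applies to every choice of minimizer.
- We give a counterexample to the **PAC certificate** of [2] and repair it by leaving the intercept unpenalized.
- We reduce the limit argument in the **efficiency** theorem of [2] to one inequality.

The first is the main result and does not depend on the other two.

## 2. Related Work

**Quantile regression and conditional guarantees.** Regression quantiles go back to Koenker and Bassett [4]. Jung et al. [5] connected their first-order conditions to group-conditional coverage. The augmented regression and its weighted guarantee are due to Gibbs et al. [3, Theorem 2], the closest earlier work. Blot et al. [6] extend the subgradient argument to general risks, and Shen and Yu [7] extend the framework to group symmetries. The shortest earlier argument we know uses a one-sided directional derivative. It appears in Duchi [8, Section 3.2] and in [2, Appendix B.1]. From this line of work we keep the idea of perturbing by the weight function and averaging over exchangeable indices.

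**Duality and optimal values.** Gibbs et al. [3, 9] also express coverage through dual variables. By standard sensitivity analysis [10, Section 5.6], these are subgradients of the optimal value. Our value differences are an elementary substitute for them. Validity under arbitrary tie-breaking could also be extracted from a symmetric dual solution and complementary slackness, so what we claim as new is the direct argument.

**Conformal prediction for LLMs.** Earlier methods calibrate sets of sampled responses [11] or filter individual claims [12], including with feature-dependent cutoffs [13]. We analyze the CFC procedure of [2] without changing it.

## 3. Preliminaries

### 3.1 Conformal Factuality

For a prompt $X$, a generator draws a list $C(X)$ of $M$ candidates. Each candidate $y$ has a verifier score $V(X,y)\in[0,1]$ and a correctness label $A(X,y)\in\{0,1\}$. A threshold $\lambda(X)\in[0,1]$ accepts the candidates whose score is at most $\lambda(X)$.

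The *success score* $S\in[0,1]$ is the least score of a correct candidate. If there is none, we put $S=1$, as in [2, Appendix C]. The setup of [2, Section 3.1] takes for granted that, for the deployed threshold,

$$
\text{a correct candidate is accepted}\iff S\le\lambda(X). \tag{3.1}
$$

This fails exactly when no candidate is correct and $\lambda(X)=1$. Some such premise is necessary, since no filter can help a generator that is always wrong. We state the guarantee both with and without it.

### 3.2 From Marginal to Conditional Coverage

Put $n=N+1$. The pairs $(X_i,S_i)$ with $i\le N$ form the calibration sample $\mathcal D_{\rm cal}$, and $(X_n,S_n)$ is the test pair. For a feature map $\Phi$ into $\mathbb R^d$, let $\mathcal F=\{\Phi(\cdot)^\top\beta:\beta\in\mathbb R^d\}$. A weight $f\ge0$ with $0<\mathbb E f(X_n)<\infty$ defines

$$
\mathbb P_f(E)=\frac{\mathbb E[f(X_n)\mathbf 1_E]}{\mathbb E f(X_n)} .
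$$

A constant weight gives marginal coverage, and the indicator of a group gives coverage conditional on that group.

Fix $\alpha\in(0,1)$ and write $u_+=\max(u,0)$. The pinball loss at level $1-\alpha$ is $\rho(u)=u_+-\alpha u$. It is nonnegative, convex and 1-Lipschitz. Since $u_+-(u-t)_+=\min(t,u_+)$ for $t\ge0$,

$$
\rho(u-t)-\rho(u)=\alpha t-\min(t,u_+)\qquad(t\ge0). \tag{3.2}
$$

## 4. Method

We state the results here and prove them in Appendix A.

### 4.1 CFC: Coverage from the Optimal Value

For a test prompt $x$ and a trial score $s\in[0,1]$, CFC selects

$$
\beta_s\in\operatorname*{arg\,min}_{\beta\in\mathbb R^d}\ \frac1n\Big[\sum_{i=1}^N\rho\big(S_i-\Phi(X_i)^\top\beta\big)+\rho\big(s-\Phi(x)^\top\beta\big)\Big]. \tag{4.1}
$$

A minimizer exists because this is a feasible linear program that is bounded below. With $g_x(s)=\Phi(x)^\top\beta_s$ and $\sup\emptyset=0$, the threshold and the output are

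$$
\widehat\lambda_\alpha(x)=\sup\{s\in[0,1]:s\le g_x(s)\},\qquad
\widehat C_\alpha(x)=\{y\in C(x):V(x,y)\le\widehat\lambda_\alpha(x)\}. \tag{4.2}
$$

The selection in (4.1) may be randomized and may depend on the order of the data. We require only that the resulting quantities be measurable.

**Theorem 4.1 (Conditional coverage).** *Let $(X_i,S_i)_{i=1}^n$ be exchangeable. For every nonnegative $f\in\mathcal F$ with $0<\mathbb E f(X_n)<\infty$,*

$$
\mathbb P_f\big(S_n\le\widehat\lambda_\alpha(X_n)\big)\ge1-\alpha. \tag{4.3}
$$

*In particular, under (3.1),*

$$
\mathbb P_f\big(\exists\,y\in\widehat C_\alpha(X_n):A(X_n,y)=1\big)\ge1-\alpha. \tag{4.4}
$$

Inequality (4.4) is Theorem 4.1 of [2]. Without (3.1), inequality (4.3) gives (4.4) with its right side reduced by the $\mathbb P_f$-probability that no candidate is correct and $\widehat\lambda_\alpha(X_n)=1$.

The idea is to lower the score of one uniformly chosen point $i$ by $f(X_i)$. On average this shifts all scores by $f/n$, which the regression absorbs at no cost. By convexity, the optimal loss cannot fall on average. But if the test score lay above the fit too often, lowering it slightly would reduce the expected loss even without refitting.

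### 4.2 CFC-PAC: A Corrected Certificate

CFC-PAC adds $\frac\kappa2\|\beta\|_2^2$, with $\kappa>0$, to (4.1). It runs at level $\alpha-\varepsilon_N(\delta)$, where $\varepsilon_N(\delta)=O(\sqrt{\log(1/\delta)/N})$. Theorem 4.2 of [2] assumes bounded features and a Lipschitz conditional score CDF. It asserts that, with probability at least $1-\delta$, coverage given $\mathcal D_{\rm cal}$ is at least $1-\alpha$.

Its proof applies the unpenalized coverage theorem to the penalized fit. Penalties are known to shift coverage [3, 6], and here the shift invalidates the statement.

**Proposition 4.2 (Counterexample).** *For every $\kappa>0$ there is an i.i.d. model satisfying these assumptions in which CFC-PAC has coverage at most $1/2$, for every $N$, every calibration sample and every nominal level.*

The certificate therefore fails for $\alpha<1/2$ and large $N$. An unpenalized intercept restores it.

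**Theorem 4.3 (PAC coverage with a free intercept).** *Let the pairs be i.i.d., and let the first coordinate of $\Phi$ be $1$. Add the penalty $\frac\kappa2\sum_{j\ge2}\beta_j^2$, with $\kappa\ge0$, to (4.1). There is a universal constant $c$ such that, if $\delta\in(0,1)$ and*

$$
a:=\alpha-c\sqrt{\frac{d+1+\log(1/\delta)}{N}}>0,
$$

*then $\mathbb P\big(S_n\le\widehat\lambda_a(X_n)\mid\mathcal D_{\rm cal}\big)\ge1-\alpha$ with probability at least $1-\delta$.*

For fixed $d$ and $\delta\le1/2$, this is the rate sought in [2]. The slack depends on $d$, but neither bounded features nor a Lipschitz CDF is needed. The proof follows the uniform-convergence approach of [8], together with a comparison related to [9, Proposition 3.1].

### 4.3 Efficiency Analysis

Let $T=\psi(X)$ be a scalar difficulty, and let $W$ be the verifier score of one sampled candidate. Write $F_t$ and $G_t$ for the CDFs of $S$ and $W$ given $T=t$. Put $C_t=G_t\circ F_t^{-1}$, where $F_t^{-1}(u)=\inf\{\lambda\in[0,1]:F_t(\lambda)\ge u\}$.

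A rule $\lambda(\cdot)$ accepts $M\,K(\lambda)$ candidates on average, where $K(\lambda)=\mathbb P(W\le\lambda(X))$. The oracle rule is $\lambda^\star(X)=F_T^{-1}(1-\alpha)$.

**Assumptions** (from [2]).

1. Each $F_t$ is continuous and strictly increasing on $[0,1]$.
2. $F_t(\lambda)$ is nonincreasing in $t$.
3. Each $C_t$ is convex and differentiable on $(0,1)$.
4. $C_t'(u)$ is nonincreasing in $t$.

**Theorem 4.4 (Efficiency; Proposition 4.3 and Theorem 4.4 of [2]).** *Under these assumptions, let the constant $\bar\lambda$ satisfy $\mathbb P(S\le\bar\lambda)=1-\alpha$.*

*(i) We have $K(\lambda^\star)\le K(\bar\lambda)$. The inequality is strict if $C_T$ is almost surely strictly convex and $\mathbb P(\lambda^\star(X)\ne\bar\lambda)>0$.*

*(ii) If the learned thresholds satisfy $\sup_x|\widehat\lambda_{\alpha,N}(x)-\lambda^\star(x)|\to0$ in probability, then $K(\widehat\lambda_{\alpha,N})\to K(\lambda^\star)$.*

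## 5. Comparison with Earlier Proofs

**Ingredients.** The earlier proofs of coverage are already brief. The simplification lies in what has to be established.

| | First-order proofs [2, 3, 6] | Appendix A.1 |
|---|---|---|
| Use of optimality | Subgradient or directional derivative of the full objective | A minimum is at most any other value |
| Residuals inspected | All $n$, including those at the kink | The test residual |
| Exchangeability applied to | Coverage indicators of the selected fit | Differences of optimal values |
| Solver | Must be symmetric | Arbitrary |

The only limit in our proof is a monotone limit of one scalar random variable.

**A two-point example.** Symmetry is a real restriction on the first-order argument. Take $N=1$, $\Phi\equiv1$, $\alpha=1/2$ and independent uniform scores. Every number between $S_1$ and $s$ minimizes (4.1), so a solver may always return $\beta_s=S_1$.

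The calibration point is then covered with probability $1$, and the test point with probability $p=1/2$. The two indicators have different laws, and averaging the first-order inequality gives only the vacuous bound $(1+p)/2\ge1/2$. Our proof applies unchanged and gives the sharp bound $p\ge1/2$.

## 6. Conclusion

Conditional coverage of CFC follows from the symmetry, convexity and shift invariance of the optimal pinball loss, whichever minimizer the solver returns. A ridge penalty on every coefficient destroys the shift invariance, which explains why the PAC certificate needs correcting.

## Appendix A. Proofs of the Results

### A.1 Proof of Theorem 4.1

Write $f_i=f(X_i)$ and $\mathbf S=(S_1,\dots,S_n)$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Define

$$
D(v)=\min_{h\in\mathcal F}\sum_{j=1}^n\rho\big(v_j-h(X_j)\big),
\qquad
\Delta_i=D(\mathbf S-f_ie_i)-D(\mathbf S).
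$$

The function $D$ is convex, because $\rho$ is convex and fits can be averaged. Hence

$$
\frac1n\sum_{i=1}^n\Delta_i\ \ge\ D\Big(\mathbf S-\tfrac1n(f_1,\dots,f_n)\Big)-D(\mathbf S)=0, \tag{A.1}
$$

where the equality holds because $\mathcal F+f/n=\mathcal F$. Permuting the data permutes the $\Delta_i$, and they are integrable since $|\Delta_i|\le f_i$. Exchangeability therefore gives $\mathbb E\Delta_n\ge0$.

The fit (4.1) at $x=X_n$ and $s=S_n$ attains $D(\mathbf S)$. Let $R=S_n-g_{X_n}(S_n)$ be its test residual. Keeping this fit after lowering the test score changes only one term of the loss, so by (3.2),

$$
\Delta_n\ \le\ \rho(R-f_n)-\rho(R)=\alpha f_n-\min(f_n,R_+). \tag{A.2}
$$

Thus $\mathbb E\min(f_n,R_+)\le\alpha\,\mathbb Ef_n$. Applied to $f/k$, this reads $\mathbb E\min(f_n,kR_+)\le\alpha\,\mathbb Ef_n$. Monotone convergence as $k\to\infty$ gives $\mathbb P_f(R>0)\le\alpha$.

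Finally, $R\le0$ implies $S_n\le\widehat\lambda_\alpha(X_n)$ by (4.2). This proves (4.3), and (3.1) gives (4.4). ∎

### A.2 Proof of Proposition 4.2

Take $d=1$ and $\Phi\equiv\sqrt{\kappa/2}$, and let $S$ be uniform on $[0,1]$ and independent of $X$. The features are bounded and the conditional CDF is 1-Lipschitz.

In terms of the fitted value $z=\Phi\beta$, the penalized objective is a 1-Lipschitz function plus $z^2$. It is therefore strictly increasing for $z\ge1/2$. Hence $g_x(s)\le1/2$ for all $x$ and $s$. By (4.2), the threshold is at most $1/2$, and so is the coverage. ∎

### A.3 Proof of Theorem 4.3

We use the Vapnik–Chervonenkis inequality [14, Section 3] in the following form. There is a universal $c$ such that, for $N$ i.i.d. points in $\mathbb R^v$ with law $P$ and empirical law $P_N$, with probability at least $1-\delta$ every open half-space $H$ whose boundary contains the origin satisfies

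$$
P(H)\le P_N(H)+c\sqrt{\frac{v+\log(1/\delta)}{N}}.
$$

In this proof $\rho(u)=u_+-au$. Let $b$ minimize the calibration-only objective

$$
J(\beta)=\sum_{i=1}^N\rho\big(S_i-\Phi(X_i)^\top\beta\big)+\frac{n\kappa}2\sum_{j\ge2}\beta_j^2 .
$$

It exists by linear programming if $\kappa=0$, and by coercivity otherwise.

Suppose $b$ has $m$ positive residuals. Raise its intercept by some $t>0$ smaller than all of them. By (3.2), $J$ changes by $t(aN-m)$, so $m\le aN$. Applying the inequality above to the points $(\Phi(X_i),S_i)\in\mathbb R^{d+1}$ gives, with probability at least $1-\delta$,

$$
\mathbb P\big(S_n>\Phi(X_n)^\top b\mid\mathcal D_{\rm cal}\big)\le\alpha .
$$

By (4.2), it remains to show that $s\le\Phi(x)^\top b$ implies $s\le g_x(s)$. Suppose instead that $\Phi(x)^\top\beta_s<s\le\Phi(x)^\top b$. Then some $\beta$ on the segment from $\beta_s$ to $b$ satisfies $\Phi(x)^\top\beta=s$. Convexity gives $J(\beta)\le J(\beta_s)$, while the test loss is zero at $\beta$ and positive at $\beta_s$. This contradicts the optimality of $\beta_s$. ∎

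### A.4 Proof of Theorem 4.4

Assumption 1 gives $G_t=C_t\circ F_t$ on $[0,1]$. Put $q(t)=F_t^{-1}(1-\alpha)$. Both $q(t)$ and $\bar\lambda$ lie in $[0,1)$.

**(i)** This is the argument of [2], included for completeness. Let $r(t)=F_t(\bar\lambda)-(1-\alpha)$ and $m(t)=C_t'(1-\alpha)$. Both are nonincreasing, and $\mathbb E r(T)=0$. Also $0\le m\le1/\alpha$, because $C_t$ is convex, nondecreasing and $[0,1]$-valued. The tangent line at $1-\alpha$ gives

$$
G_t(\bar\lambda)-G_t(q(t))\ge m(t)r(t).
$$

This includes the case $F_t(\bar\lambda)=0$, since $C_t$ is right-continuous at $0$. For an independent copy $T'$ of $T$, it follows that

$$
K(\bar\lambda)-K(\lambda^\star)\ge\mathbb E[m(T)r(T)]
=\tfrac12\,\mathbb E\big[(m(T)-m(T'))(r(T)-r(T'))\big]\ge0 .
$$

If $q(t)\neq\bar\lambda$, then $r(t)\ne0$, and strict convexity makes the tangent inequality strict. This gives the strict case.

**(ii)** Since $F_t$ maps $(0,1)$ into $(0,1)$, the CDF $G_t=C_t\circ F_t$ is continuous on $(0,1)$. Hence $\mathbb P(W=\lambda^\star(X)>0)=0$. Every threshold accepts $W=0$, so for each $\eta>0$,

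$$
\big|K(\widehat\lambda_{\alpha,N})-K(\lambda^\star)\big|
\le\mathbb P\big(|\widehat\lambda_{\alpha,N}(X)-\lambda^\star(X)|>\eta\big)
+\mathbb P\big(W>0,\ |W-\lambda^\star(X)|\le\eta\big).
$$

Let $N\to\infty$ and then $\eta\downarrow0$. ∎
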